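# Robustness Margins without Knowledge of the Disturbance Set: Sharp Rates for Linear Systems and Convex Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness is lost when a controller is designed without knowing the disturbance set. We consider linear systems with measured state and a $q$-dimensional disturbance, convex specifications such as safety and persistence in convex sets, and a prescribed nominal trajectory. Disturbance sets are symmetric and convex, and those that can be tolerated are assumed to be uniformly bounded. For every $\alpha>2\sqrt q$, we construct one adaptive controller whose margin, for every disturbance set, is at least $1/\alpha$ times that of the best controller designed for that set. Among linear controllers, the same holds for every $\alpha>q^{3/4}$. Neither factor depends on the state dimension, the horizon or the number of constraints. As functions of $q$, both are optimal up to an absolute constant. For time-invariant safety problems around an interior equilibrium of a stabilizable system, with a disturbance on every state coordinate, the adaptive controller can be chosen symbolic, with finite memory. Without convexity, no finite factor is possible in general. We make no claim of computational efficiency.

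## I. Introduction

A correctness guarantee for a controller is relative to a model of the disturbances. Both set-invariance methods [1] and symbolic control [2], [3] take a disturbance set as input and return a controller for that set. The set is often poorly known. The designer may know neither how large the disturbances are nor which combinations of their components will occur.

Several approaches therefore treat the disturbance set as an output. Ait Si, Girard and Saoud [4] fix a symbolic controller and extract state- and input-dependent perturbation radii from its fixed-point computation. Their aim is to tolerate as much as possible without being given the disturbance set. The resilience metric of [5] maximizes a perturbation radius over controllers, and [6] bounds the scale at which a given set defeats every controller. In these works the shape of the set is fixed, and in [4], [5] it is the infinity-norm ball. Adjustable uncertainty sets [7] also optimize the shape, but return one set and a controller for it. Minimax adaptive control [8], [9] addresses unknown plant parameters, and [10] measures the loss of affine policies for a known uncertainty set.

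Different disturbance sets can require incompatible reactions to the same observation. This leads to the following question: *can one controller have a nearly maximal robustness margin for all disturbance sets at once, and what is the smallest possible loss?*

We answer it, up to absolute constants, for linear systems with convex specifications and a prescribed nominal trajectory. A loss arbitrarily close to the disturbance dimension $q$ is easy to obtain. One expands the disturbance in a barycentric spanner [11] of the tolerable vectors and gives each coordinate a fraction $1/q$ of the control authority. We are not aware of a better general bound in the literature. Under the assumptions of Section II, our contributions are the following.

1. An adaptive controller that loses any prescribed factor larger than $2\sqrt q$ against all controllers that know the disturbance set.
2. A linear controller that loses any prescribed factor larger than $q^{3/4}$ against all linear controllers that know the set.
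3. Lower bounds of orders $\sqrt q$ and $q^{3/4}$. Nonlinear control is thus necessary for the optimal rate, although the plant is linear and the specification is convex.
4. A finite-memory symbolic implementation for time-invariant safety problems.

The main tool is a geometric result. Points of an unknown member of a finite family of symmetric convex bodies can be covered online by a growing Minkowski sum of members, with total weight about $2\sqrt q$. For sets spanned by coordinate vectors, this is a fractional set cover problem, and square-root rates are known for online and universal set cover [12], [13]. For general bodies there is a covering constraint in every direction, and the number of bodies is unrestricted. Bounds in terms of the numbers of elements and sets then do not give the result. We combine John's extremal ellipsoid [14] with a normalization of the kind introduced by Lewis [15], and maintain them while points arrive. Streaming ellipsoidal approximation [16] is related, but compares its ellipsoid with the hull of the observed points.

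**Table I.** Organization of the results. The factor $\alpha$ is the loss in margin.

| Controller | Compared with | Sufficient $\alpha$ | Necessary in the worst case |
|---|---|---|---|
| Adaptive | all controllers | $>2\sqrt q$ (Thm. 1) | $\lfloor\sqrt q\rfloor/2$ (Thm. 4) |
| Linear | linear controllers | $>q^{3/4}$ (Thm. 2) | $q^{3/4}/8$ (Thm. 4) |
| Symbolic (safety, $q=n$) | all controllers | $>2\sqrt n$ (Thm. 3) | not determined |

Section II gives the definitions, and Section III reduces controller design to covering. Sections IV, V and VI treat adaptive, linear and symbolic controllers. Section VII contains the lower bounds, and Section VIII shows the role of the assumptions through two examples. The proofs are in the Appendix.

## II. Preliminaries

**Notations:** We write $[m]=\{1,\dots,m\}$ and $e_i$ for the standard basis vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The Euclidean unit ball is $\mathbb B$. The positive part of a symmetric matrix $M$ is $M_+$.

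A *disturbance set* is a nonempty compact convex set $D\subseteq\mathbb R^q$ with $D=-D$. It is a *body* if it has nonempty interior. Its support function is $h_D(\theta)=\max_{d\in D}\theta^\top d$. Sums of sets are Minkowski sums.

### A. Control systems and specifications

We consider the system
$$x_{k+1}=A_kx_k+B_ku_k+Ed_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^p,\quad d_k\in\mathbb R^q,\tag{1}$$
where $x_0$ is given and $E$ is injective. A specification is a set $\mathcal H$ of infinite state-input sequences. Let $\mathcal S$ be the set of pairs of sequences $(u,d)$ whose trajectory belongs to $\mathcal H$.

**Assumption 1.** The set $\mathcal H$ is convex, and a nominal input sequence $\bar u$ with $(\bar u,0)\in\mathcal S$ is given.

Then $\mathcal S$ is convex. It need not be closed. The following specifications are convex, as are their conjunctions: safety and persistence in convex sets, convex input constraints, and visits to convex targets at fixed times.

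Reachability and recurrence with free visit times are not convex in general. However, suppose the nominal trajectory satisfies a negation-free LTL formula over convex predicates. Requiring each predicate whenever it holds on the nominal trajectory gives a convex specification that implies the formula. Our results then compare margins for this stronger specification.

### B. Controllers

The state is measured, so $d_0,\dots,d_{k-1}$ are known at time $k$. State feedback with memory is therefore equivalent to disturbance feedback, as in [17].

**Definition 1.** A *controller* is a map $\mathcal C:d\mapsto u$ such that $u_k$ depends only on $d_0,\dots,d_{k-1}$ and $\mathcal C(0)=\bar u$. It is *linear* if $\mathcal C-\bar u$ is linear. It *tolerates* $D$ if $(\mathcal C(d),d)\in\mathcal S$ for every sequence $d$ with values in $D$. A disturbance set is *tolerable* if some controller tolerates it.

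If $\mathcal S$ is symmetric about $(\bar u,0)$, the condition $\mathcal C(0)=\bar u$ is no restriction. Indeed, any causal map $\mathcal C$ can be replaced by $\bar u+(\mathcal C(d)-\mathcal C(-d))/2$. From now on, we shift the input so that $\bar u=0$.

**Assumption 2.** The union of the tolerable sets is bounded.

This holds, for instance, if $\mathcal H$ confines $x_1$ to a bounded set.

### C. Robustness margins

The margin of $\mathcal C$ for the shape $D$, and the best margin for that shape, are
$$\gamma(\mathcal C,D)=\sup\{r\ge0\mid \mathcal C\text{ tolerates }rD\},\qquad \gamma^*(D)=\sup_{\mathcal C}\gamma(\mathcal C,D).$$
We write $\gamma^*_{\rm lin}(D)$ for the supremum over linear controllers.

**Definition 2.** A controller is *$\alpha$-universal* if $\gamma(\mathcal C,D)\ge\gamma^*(D)/\alpha$ for every disturbance set $D$. It is *$\alpha$-universal among linear controllers* if it is linear and this inequality holds with $\gamma^*_{\rm lin}$ in place of $\gamma^*$.

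## III. General results for universal margins

### A. Superposition of controllers

Convex combinations of controllers are standard in interpolation-based control [18]. The next lemma allows the weights to grow during operation. This is possible because a controller that has seen no disturbance has not yet departed from the nominal input.

**Lemma 1.** *Let Assumption 1 hold, let $\mathcal F$ be a finite family of tolerable sets, and let $\alpha>0$. Consider a rule that assigns weights $t(k)\in\mathbb R_{\ge0}^{\mathcal F}$ to points $y_0,\dots,y_k$. There is a controller that tolerates $D/\alpha$ for every disturbance set $D$ with the following property: along every sequence in $D$, the weights are nondecreasing, change finitely often, and satisfy*
$$y_k\in\sum_{F\in\mathcal F}t_F(k)F,\qquad \sum_{F\in\mathcal F}t_F(k)\le\alpha.\tag{2}$$

Constant weights show that convex Minkowski combinations of tolerable sets are tolerable.

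### B. Reduction to finitely many sets

Let $\mathcal T$ be either the family of tolerable sets or the family of sets tolerated by linear controllers. We restrict the disturbance to the span of their union, which can only lower $q$. If this span is $\{0\}$, the upper bounds below are trivial.

**Lemma 2.** *Under Assumptions 1 and 2, after rescaling the disturbance, $\mathbb B\in\mathcal T$ and all members of $\mathcal T$ lie in some ball $R\mathbb B$. For every $\rho>0$, there are $F_1,\dots,F_m\in\mathcal T$ such that every member of $\mathcal T$ lies in some $F_j+\rho\mathbb B$.*

## IV. Adaptive controller

Let $\mathcal F$ be a finite family of bodies, and write $h_t=\sum_Ft_Fh_F$. We construct a rule satisfying (2). It stores the weights $t$, an invertible matrix $G$, and a finite list $\Theta$ of nonzero vectors. It maintains the inequality
$$\|G\theta\|\le h_t(\theta)\quad\text{for all }\theta\in\mathbb R^q,\tag{3}$$
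which says that the ellipsoid $G^\top\mathbb B$ lies in $\sum_Ft_FF$. Define
$$\Gamma(G,\Theta)=\sum_{\theta\in\Theta}\frac{(G\theta)(G\theta)^\top}{\|G\theta\|},\qquad \Psi=\|(I-\Gamma(G,\Theta))_+\|,\qquad \ell_F(\Theta)=\sum_{\theta\in\Theta}h_F(\theta).$$

The elements of $\Theta$ act as linear tests. When $\Psi$ is small, any point outside the ellipsoid gives a substantial response to these tests. Shortening the responding tests decreases $\ell_D$ for every body $D$ containing that point. The algorithm therefore makes progress with respect to the true body without identifying it.

The next lemma provides the initial state. For a single body, it reduces to John's theorem.

**Lemma 3.** *There are $t\ge0$, $G$ and $\Theta$ satisfying (3), with $\sum_Ft_F=\sqrt q$, $\Gamma(G,\Theta)=I$, and $\ell_F(\Theta)\le\sqrt q$ for all $F\in\mathcal F$.*

Shortening tests can increase $\Psi$. The following alternative lets us reduce it again, either by enlarging the ellipsoid or by adding tests.

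**Lemma 4.** *Let $G$ be invertible, $P\succeq0$ and $\mu>0$. At least one of the following holds.*

*(a) There is a probability vector $\pi$ on $\mathcal F$ with $h_\pi(\theta)\ge\mu\,(G\theta)^\top P(G\theta)/\|G\theta\|$ for all $\theta\ne0$.*

*(b) There is a finite list $\Theta'$ with $\operatorname{tr}(P\,\Gamma(G,\Theta'))=1$ and $\ell_F(\Theta')\le\mu$ for all $F\in\mathcal F$.*

**Algorithm 1** (online covering). The parameters are $\kappa,\tau\in(0,1)$. Initialize by Lemma 3. When a point $y$ arrives, repeat the following step while $y\notin G^\top\mathbb B$.

- If $\Psi<(1-\kappa)/2$, **shorten**: replace each $\theta\in\Theta$ by $(1-\tau\varepsilon_\theta)\theta$, where
$$\varepsilon_\theta=\frac{|\theta^\top y|}{\|G\theta\|\,\|G^{-\top}y\|}\in[0,1].$$
- Otherwise, apply Lemma 4 with $P=(I-\Gamma(G,\Theta))_+/\Psi$ and $\mu=\kappa^2$.
  - If (a) holds, **enlarge**: set $t\leftarrow t+\tau\pi$ and $G\leftarrow(I+2\tau\kappa^2P)^{1/2}G$.
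  - If not, **insert**: append to $\Theta$ the vectors $\tau\theta$, $\theta\in\Theta'$.

All choices are fixed functions of the stored state.

**Proposition 1.** *Let $\mathcal F$ be a finite family of bodies in $\mathbb R^q$, and let $\alpha>2\sqrt q$. There are parameters $\kappa,\tau$ and an integer $J$ with the following property. On every infinite sequence contained in one member of $\mathcal F$, Algorithm 1 performs at most $J$ steps in total, and its weights are nondecreasing and satisfy (2).*

Combining this proposition with Section III gives the main result.

**Theorem 1.** *Consider system (1) under Assumptions 1 and 2. For every $\alpha>2\sqrt q$, there is a controller that tolerates $D/\alpha$ for every tolerable set $D$. In particular, it is $\alpha$-universal.*

There is no learning phase during which violations are allowed. The controller satisfies the specification on the entire trajectory.

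**Remark 1.** The margins in [4] vary over the state space. Suppose that $\mathcal H$ prescribes which of $N$ regions contains $x_k$, say region $i(k)$, and that the disturbance ranges over $D_i$ in region $i$. Place $d_k$ in block $i(k)$ of $\mathbb R^{Nq}$, and let the plant ignore the other blocks. The tuple $(D_1,\dots,D_N)$ is tolerable exactly when its product is tolerable in the lifted problem. The proof of Theorem 1 uses only convexity of $\mathcal S$, the nominal point and boundedness. Hence, if the tolerable tuples are uniformly bounded, one controller tolerates all of them up to any factor $\alpha>2\sqrt{Nq}$.

## V. Linear controller

To obtain a linear controller, we split the disturbance by fixed matrices.

**Proposition 2.** *Let $\mathcal T$ be a family of disturbance sets in $\mathbb R^q$ with bounded union and $\mathbb B\in\mathcal T$. For every $\alpha>q^{3/4}$, there are $F_0,\dots,F_m\in\mathcal T$ and matrices with $T_0+\dots+T_m=I$ such that every $D\in\mathcal T$ admits numbers $s_j\ge0$ satisfying*
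$$T_jD\subseteq s_jF_j\quad(0\le j\le m),\qquad \sum_js_j\le\alpha.$$

The numbers $s_j$ depend on $D$, but a linear controller does not need to know them.

**Theorem 2.** *Consider system (1) under Assumptions 1 and 2. For every $\alpha>q^{3/4}$, some controller is $\alpha$-universal among linear controllers.*

The proof bounds the trace of a dual matrix through its eigenvalues, a familiar method in the theory of operator ideals [19]. The exponent $3/4$ arises because the estimate applies to the square of that matrix.

## VI. Symbolic controller

For $h>0$, let $Q$ round a state to a nearest point of $h\mathbb Z^n$. A controller is *symbolic* if it is a finite-state machine that reads only $Q(x_k)$.

**Theorem 3.** *Consider $x_{k+1}=Ax_k+Bu_k+d_k$, with $(A,B)$ stabilizable, $x_0=0$ and $\bar u=0$. Let the specification be $(x_k,u_k)\in K$ for all $k$, where $K$ is compact and convex and contains the origin in its interior. For every $\alpha>2\sqrt n$, there are $h>0$ and an $\alpha$-universal symbolic controller.*

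The same grid and the same machine serve all disturbance sets. The competing controllers may use exact measurements, unlimited memory and knowledge of the set.

## VII. Comparison of robustness margins

We first show that the two exponents cannot be improved. Let the input consist of blocks $u_a\in\mathbb R^m$, indexed by a finite set, and let $\Pi$ be a linear map from the input space to $\mathbb R^q$. Consider the plant with zero initial state, zero nominal input and dynamics
$$w^+=d,\qquad \xi^+=w-\Pi u,\qquad (v^1)^+=u,\qquad (v^{j+1})^+=v^j\quad(1\le j<m).\tag{4}$$
Its safe set is the symmetric polyhedron
$$\xi=0,\qquad \sum_a\max_{j\in[m]}\|v^j_a\|_1\le1.\tag{5}$$

Each block represents an actuator. Every disturbance must be compensated at the next step, and the peak uses of the actuators over a window share a unit budget. Assumptions 1 and 2 hold.

**Theorem 4.** *Let $q\ge1$.*

*(i) For some problem (4)–(5), every $\alpha$-universal controller has $\alpha\ge\lfloor\sqrt q\rfloor/2$.*

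*(ii) For some problem (4)–(5), every controller that is $\alpha$-universal among linear controllers has $\alpha\ge q^{3/4}/8$.*

The plant in (ii) has $O(q^{3/2})$ state coordinates. The plant in (i) has superpolynomially many. Thus (i) establishes optimality in the disturbance dimension, but not in the state dimension.

Universality is also compatible with a margin already certified for one shape, such as an infinity-norm ball.

**Proposition 3.** *Under Assumptions 1 and 2, let $D_0$ be tolerable, $\eta\in(0,1)$ and $\alpha>2\sqrt q$. There is an $(\alpha/\eta)$-universal controller that tolerates $(1-\eta)D_0$.*

## VIII. Examples

### A. Allocation of a reserve

Let $x=(w,v)\in\mathbb R^{2q}$ start at zero, with $w^+=d$ and $v^+=u$. Require $|w_i|\le v_i$ for all $i$ and $\sum_iv_i\le1$.

Suppose each controller may choose its own nominal input. The constant input $e_i$ tolerates the segment $[-e_i,e_i]$. However, any single safe controller has $u_{0,i}\le1/q$ for some $i$, so its margin for that segment is at most $1/q$. For nonsymmetric specifications, Theorem 1 therefore needs a common nominal trajectory.

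### B. Exclusive actuators

In (4), take $q=3$, $m=2$ and two blocks. Let $\Pi$ send the basis of the first block to $e_1,e_2$, and that of the second to $e_1,e_3$. Add to (5) the nonconvex requirement that at most one block is nonzero throughout the window. Both $D_1=\operatorname{conv}(\pm e_1,\pm e_2)$ and $D_2=\operatorname{conv}(\pm e_1,\pm e_3)$ are tolerable.

After $d_0=re_1$, with $r>0$, a safe controller must select one block. If it selects the first, $d_1=re_3$ causes a violation. If it selects the second, $d_1=re_2$ does. No controller has a positive margin for both sets, although the plant is linear and the safe set is a union of two polyhedra.

## IX. Conclusion

For linear systems with convex specifications, under Assumptions 1 and 2, the worst-case loss from not knowing the disturbance set is $\Theta(\sqrt q)$. Among linear controllers, it is $\Theta(q^{3/4})$. Our constructions use finite but potentially very large families of controllers. Efficient synthesis for structured plants, the exact constants, and the optimal dependence on the state dimension remain open.

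## References

[1] F. Blanchini, "Set invariance in control," *Automatica*, 35, 1999.

[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*, Springer, 2009.

[3] G. Reissig, A. Weber and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Automat. Control*, 62, 2017.

[4] Y. Ait Si, A. Girard and A. Saoud, "Specification-aware robustness margins for symbolic controllers," arXiv:2606.28143, 2026.

[5] Y. Ait Si, R. Das, N. Monir, S. Soudjani, P. Jagtap and A. Saoud, "Resilient and effort-optimal controller synthesis under temporal logic specifications," arXiv:2604.10680, 2026.

[6] "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[7] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart and J. Lygeros, "Robust optimal control with adjustable uncertainty sets," *Automatica*, 75, 2017.

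[8] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814, 2020.

[9] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[10] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, 134, 2012.

[11] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 74, 2008.

[12] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, "The online set cover problem," *SIAM J. Comput.*, 39, 2009.

[13] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, "Universal approximations for TSP, Steiner tree, and set cover," *STOC*, 2005.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," *Courant Anniversary Volume*, 1948.

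[15] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 63, 1978.

[16] Y. Makarychev, N. S. Manoj and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," *COLT*, 2022.

[17] P. Goulart, E. Kerrigan and J. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, 42, 2006.

[18] M. Bacic, M. Cannon, Y. I. Lee and B. Kouvaritakis, "General interpolation in MPC and its advantages," *IEEE Trans. Automat. Control*, 48, 2003.

[19] H. König, *Eigenvalue Distribution of Compact Operators*, Birkhäuser, 1986.

[20] D. Aharonov, A. Ambainis, J. Kempe and U. Vazirani, "Quantum walks on graphs," *STOC*, 2001.

## Appendix

### A. Proof of Lemma 1

For each $F$, choose a controller $\mathcal C_F$ that tolerates it. Feed $y_k=\alpha d_k$ to the rule, and set $t(-1)=0$. Whenever $t_F$ increases by $s$ at time $k$, start a copy of $\mathcal C_F$ with weight $s/\alpha$. Give this copy the disturbance history zero before time $k$. Its outputs up to and including time $k$ are then zero.

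Using a fixed selection, write $y_k=\sum_Ft_F(k)y_k^F$ with $y_k^F\in F$, taking all $y_k^F=0$ if $y_k=0$. Feed $y_k^F$ to every started copy of $\mathcal C_F$. Let $u_{k+1}$ be the weighted sum of the next outputs of all copies, and let $u_0=0$. If the rule or the selection fails, apply zero thereafter. This defines a controller that does not depend on $D$.

Suppose $D$ has the stated property and $d$ takes values in $D/\alpha$. There are finitely many copies, with total weight at most one. Each produces an input-disturbance pair in $\mathcal S$, and $(u,d)$ is the weighted sum of these pairs. Since $\mathcal S$ is convex and contains $(0,0)$, we obtain $(u,d)\in\mathcal S$. ∎

### B. Proof of Lemma 2

Choose a basis $b_1,\dots,b_q$ from the union of $\mathcal T$. Each segment $[-b_i,b_i]$ is tolerated by a controller $\mathcal C_i$ of the relevant class. Write $d=\sum_id^i$, with $d^i_k\in\mathbb Rb_i$. By convexity, the controller $q^{-1}\sum_i\mathcal C_i(qd^i)$ tolerates the body $q^{-1}\sum_i[-b_i,b_i]$. It is linear if all $\mathcal C_i$ are.

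Thus $\mathcal T$ contains a ball, which we rescale to $\mathbb B$. Assumption 2 gives $R$. The last claim follows because the nonempty compact subsets of $R\mathbb B$ form a totally bounded space in the Hausdorff metric. ∎

### C. Proof of Lemma 3

Maximize $|\det G|$ subject to (3), $t\ge0$ and $\sum_Ft_F=\sqrt q$. The feasible set is compact and the maximum is positive. Change coordinates so that the maximizer has $G=I$. The contact set $Z=\{z\mid\|z\|=1=h_t(z)\}$ is nonempty by maximality.

We claim that some finitely supported probability distribution $(p_i,z_i)$ on $Z$ satisfies
$$\sum_ip_iz_iz_i^\top=I/q,\qquad \sum_ip_ih_F(z_i)\le1/\sqrt q\quad\text{for all }F.$$
The list $\Theta=(qp_iz_i)_i$, with zero terms omitted, then proves the lemma.

Suppose the claim fails. Strictly separate the point $(I/q,\mathbf 1/\sqrt q)$ from the closed convex set
$$\operatorname{conv}\{(zz^\top,(h_F(z))_F)\mid z\in Z\}+\big(\{0\}\times\mathbb R_{\ge0}^{\mathcal F}\big).$$
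This gives a symmetric matrix $H$, a vector $\pi\ge0$ and $\delta>0$ such that
$$h_\pi(z)-\|\pi\|_1/\sqrt q>z^\top Hz-\operatorname{tr}H/q+2\delta\quad\text{on }Z.$$
Adding a multiple of $I$ to $H$, we may assume $\operatorname{tr}H=0$. For small $s>0$, put
$$t'=(1-s\|\pi\|_1/\sqrt q)\,t+s\pi,\qquad G'=I+s(H+\delta I).$$
The weights $t'$ are nonnegative and sum to $\sqrt q$. On a fixed neighborhood of $Z$ in the unit sphere,
$$h_{t'}(z)\ge1+s(z^\top Hz+2\delta),\qquad \|G'z\|=1+s(z^\top Hz+\delta)+O(s^2).$$
On the rest of the sphere, $h_t-1$ is bounded below by a positive constant. Hence $(t',G')$ satisfies (3) for small $s$. But $\det G'=1+sq\delta+O(s^2)>1$, a contradiction. ∎

### D. Proof of Lemma 4

Consider the convex hull in $\mathbb R^{\mathcal F}$ of the vectors
$$\big(h_F(G^{-1}z)-\mu z^\top Pz\big)_F,\qquad\|z\|=1.$$
If it misses the open negative orthant, separation gives a probability vector $\pi$ whose inner product with each of these vectors is nonnegative. By homogeneity, this is (a).

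Otherwise, there are finitely many $p_i>0$ and unit vectors $z_i$ such that, for all $F$,
$$\sum_ip_ih_F(G^{-1}z_i)<\mu g,\qquad\text{where } g=\sum_ip_iz_i^\top Pz_i.$$
Then $g>0$, and the list $\Theta'=(p_iG^{-1}z_i/g)_i$ satisfies (b). ∎

### E. Proof of Proposition 1

Choose $\kappa<1$ with $2\sqrt q/\kappa^5\le\alpha$, and $\Lambda$ with $F\subseteq\Lambda F'$ for all $F,F'\in\mathcal F$. Suppose that all points lie in $D\in\mathcal F$. Define
$$W=\ell_D(\Theta)+\kappa\Psi+\kappa^5\sum_Ft_F.$$
We prove by induction on the steps that (3) holds, that $\Psi\le1-\kappa$, and that $W\le2\sqrt q$. These statements hold initially by Lemma 3.

Assume they hold before a step, and use primes for values after it. For $\theta\in\Theta$, put $\omega_\theta=\|G\theta\|$ and $z_\theta=G\theta/\omega_\theta$, so that $\Gamma=\sum_\theta\omega_\theta z_\theta z_\theta^\top$. The induction hypothesis gives
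$$\Gamma\succeq\kappa I,\qquad \sum_Ft_F\le\alpha,\qquad \|G\theta\|\le\alpha\Lambda h_D(\theta)\ \ (\theta\in\mathbb R^q),\qquad \operatorname{tr}\Gamma\le2\alpha\Lambda\sqrt q.\tag{6}$$
All $O(\cdot)$ constants below depend only on $q,\alpha,\kappa,\Lambda$.

We use three elementary facts. First,
$$\Psi=\max\{\operatorname{tr}(X(I-\Gamma))\mid X\succeq0,\ \|X\|\le1\}.\tag{7}$$
Second, suppose $\Psi>0$, $P=(I-\Gamma)_+/\Psi$ and $\Gamma'=\Gamma+H$. Then $I-\Gamma'\preceq\Psi P-H$, so (7) gives
$$\Psi'\le\|\Psi P-H\|\le\Psi-\operatorname{tr}(PH)+\frac{\|H\|^2}{2\Psi}.\tag{8}$$
Third, $(z^\top Xz)^2\le z^\top X^2z$ for symmetric $X$ and unit $z$. Therefore
$$\sum_\theta\omega_\theta(z_\theta^\top Xz_\theta)^2\le\operatorname{tr}(X^2\Gamma).\tag{9}$$

*Enlarge.* For any $\zeta=G\theta\ne0$, Lemma 4(a) gives
$$\|G'\theta\|=\big(\|\zeta\|^2+2\tau\kappa^2\zeta^\top P\zeta\big)^{1/2}\le\|\zeta\|+\tau\kappa^2\frac{\zeta^\top P\zeta}{\|\zeta\|}\le h_{t'}(\theta).$$
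Thus (3) is preserved. The map $\zeta\mapsto\zeta\zeta^\top/\|\zeta\|$ is smooth away from zero and positively homogeneous of degree one. Its expansion, together with the bound on $\sum_\theta\omega_\theta=\operatorname{tr}\Gamma$ in (6), yields
$$H=\tau\kappa^2\Big(P\Gamma+\Gamma P-\sum_\theta\omega_\theta(z_\theta^\top Pz_\theta)z_\theta z_\theta^\top\Big)+O(\tau^2).$$
By (9) and (6),
$$\operatorname{tr}(PH)\ge\tau\kappa^2\operatorname{tr}(P^2\Gamma)-O(\tau^2)\ge\tau\kappa^3-O(\tau^2).$$
Here $\Psi\ge(1-\kappa)/2$ and $\|H\|=O(\tau)$. Hence (8) gives $\Psi'\le\Psi-\tau\kappa^3+O(\tau^2)$. The value $\ell_D$ is unchanged and the total weight increases by $\tau$, so
$$W'-W\le-\tau\kappa^4(1-\kappa)+O(\tau^2).$$

*Insert.* Now $H=\tau\Gamma(G,\Theta')$, where $\Theta'$ is the list from Lemma 4(b). Thus $\operatorname{tr}(PH)=\tau$. By (6),
$$\|H\|\le\operatorname{tr}H\le\tau\alpha\Lambda\,\ell_D(\Theta')\le\tau\alpha\Lambda.$$
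Inequality (8) gives $\Psi'\le\Psi-\tau+O(\tau^2)$. The value $\ell_D$ increases by at most $\tau\kappa^2$, so
$$W'-W\le-\tau\kappa(1-\kappa)+O(\tau^2).$$

*Shorten.* Put $\hat y=G^{-\top}y/\|G^{-\top}y\|$. Then $\varepsilon_\theta=|z_\theta^\top\hat y|$, and
$$a:=\sum_\theta\omega_\theta\varepsilon_\theta^2=\hat y^\top\Gamma\hat y\in[\kappa,\operatorname{tr}\Gamma].$$
Since $\pm y\in D$ and $\|G^{-\top}y\|>1$, we have $h_D(\theta)\ge|\theta^\top y|\ge\omega_\theta\varepsilon_\theta$. Hence $\ell_D$ decreases by at least $\tau a$.

If $\Psi'>0$, put $X=(I-\Gamma')_+/\Psi'$. By (7), the Cauchy–Schwarz inequality and (9),
$$\Psi'-\Psi\le\operatorname{tr}(X(\Gamma-\Gamma'))=\tau\sum_\theta\omega_\theta\varepsilon_\theta z_\theta^\top Xz_\theta\le\tau\sqrt{a\operatorname{tr}(X^2\Gamma)}.$$
We have $(1-\tau)\Gamma\preceq\Gamma'$. Also $\operatorname{tr}(X^2\Gamma')\le1$, because $X$ is supported on eigenspaces of $\Gamma'$ with eigenvalues below one. Consequently,
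$$\Psi'-\Psi\le\tau\sqrt{a/(1-\tau)},$$
which also holds if $\Psi'=0$. It follows that
$$W'-W\le-\tau\sqrt a\,(\sqrt a-\kappa)+O(\tau^2)\le-\tau\kappa(1-\sqrt\kappa)+O(\tau^2).$$

*Choice of $\tau$.* The last two steps leave $t$ and $G$ unchanged, so they preserve (3). Put $c=\kappa^4(1-\sqrt\kappa)$. Choose $\tau$, depending only on $q,\alpha,\kappa,\Lambda$, small enough that:

- every step decreases $W$ by at least $c\tau/2$;
- enlarging and inserting decrease $\Psi$;
- shortening increases $\Psi$ by at most $(1-\kappa)/2$.

Shortening occurs only when $\Psi<(1-\kappa)/2$, so the induction is complete. Since $W\ge0$, there are at most $J=\lceil4\sqrt q/(c\tau)\rceil$ steps. Every loop therefore ends with $y_k\in G^\top\mathbb B$, and (2) follows from (3) and (6). ∎

### F. Proof of Theorem 1

Choose $\alpha'>2\sqrt q$ and $\rho>0$ with $(1+\rho)\alpha'<\alpha$. Take the sets $F_j$ from Lemma 2, and let $\mathcal F$ consist of the bodies $(F_j+\rho\mathbb B)/(1+\rho)$. These are tolerable by Lemma 1 with constant weights.

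Run Algorithm 1 with the parameters of Proposition 1 for $\alpha'$, declaring failure if it would exceed $J$ steps. Lemma 1 gives one controller that tolerates $F/\alpha'$ for every $F\in\mathcal F$. Every tolerable $D$ lies in $(1+\rho)F$ for some $F\in\mathcal F$. Hence $D/\alpha\subseteq F/\alpha'$. ∎

### G. Proof of Proposition 2

Let $R\mathbb B$ contain all members of $\mathcal T$, and let $\rho\in(0,1)$. By total boundedness, choose $F_1,\dots,F_m\in\mathcal T$ such that every member lies in some $D_i=F_i+\rho\mathbb B$. Put $F_0=\mathbb B$.

For a linear map $T:\mathbb R^q\to\operatorname{span}F_j$, define the norm
$$|T|_{ij}=\min\{s\ge0\mid TD_i\subseteq sF_j\}.$$
It suffices to show, for small $\rho$, that
$$\inf_{\sum_jT_j=I}\ \max_{i\in[m]}\sum_{j=0}^m|T_j|_{ij}<\alpha.$$
By the minimax theorem for finitely many convex functions, the left side is the supremum of $\nu(I)$ over probability vectors $\pi$ on $[m]$, where
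$$\nu(T)=\inf_{\sum_jT_j=T}\ \sum_j\sum_i\pi_i|T_j|_{ij}.$$

Fix $\pi$. The function $\nu$ is a finite seminorm, since $F_0=\mathbb B$. By the Hahn–Banach theorem, there is a matrix $M$ with $\operatorname{tr}M=\nu(I)$ and
$$\operatorname{tr}(TM)\le\sum_i\pi_i|T|_{ij}\quad\text{for all }j\text{ and all }T:\mathbb R^q\to\operatorname{span}F_j.$$
Let $F_j^\circ$ be the polar of $F_j$ within its span. Under the trace pairing, the right side is the support function of the compact convex set
$$\sum_i\pi_i\operatorname{conv}\{v\varphi^\top\mid v\in D_i,\ \varphi\in F_j^\circ\}.$$
The restriction of $M$ to $\operatorname{span}F_j$ therefore belongs to this set. Equivalently, there is a finitely supported law, with expectation $\mathbb E_j$, under which $i$ has distribution $\pi$, $v\in D_i$, $\varphi\in F_j^\circ$, and $Mx=\mathbb E_j[v\,\varphi^\top x]$ for $x\in F_j$. Hence
$$h_{F_j}(M^\top y)\le\mathbb E_j|y^\top v|\le g(y):=\sum_i\pi_ih_{D_i}(y).\tag{10}$$

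Let $\mathbb E=\sum_{j\ge1}\pi_j\mathbb E_j$ and $V=\mathbb E[vv^\top]+\rho I$. Taking $j=0$ in (10) gives $\|M^\top y\|\le(R+1)\|y\|$. Averaging the first inequality in (10) then gives
$$g(M^\top y)\le\mathbb E|y^\top v|+\rho(R+1)\|y\|\le c_\rho\|V^{1/2}y\|,\qquad c_\rho=1+(R+1)\sqrt\rho.$$
Now apply (10) with $M^\top y$ in place of $y$. For every $x\in F_j$, including $j=0$, we obtain $y^\top M^2x\le c_\rho\|V^{1/2}y\|$ for all $y$. Thus $\|V^{-1/2}M^2x\|\le c_\rho$. For $x\in D_i$, the bound is $(1+\rho)c_\rho$. Consequently,
$$\begin{aligned}\|V^{-1/2}M^2V^{1/2}\|^2&=\mathbb E\|V^{-1/2}M^2v\|^2+\rho\sum_{l=1}^q\|V^{-1/2}M^2e_l\|^2\\&\le c_\rho^2\big((1+\rho)^2+\rho q\big)=:b_\rho.\end{aligned}$$

Schur's inequality states that the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. The matrix above is similar to $M^2$, so the eigenvalues $\lambda_l$ of $M$ satisfy $\sum_l|\lambda_l|^4\le b_\rho$. Hölder's inequality gives
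$$\nu(I)=\operatorname{tr}M\le b_\rho^{1/4}q^{3/4}.$$
This bound is independent of $\pi$, and $b_\rho\to1$ as $\rho\to0$. ∎

### H. Proof of Theorem 2

By Lemma 2, Proposition 2 applies to the family $\mathcal T$ of sets tolerated by linear controllers. Let the linear controller $\mathcal C_j$ tolerate $F_j$. Define $\mathcal C(d)=\sum_j\mathcal C_j(T_jd)$, where $T_j$ acts at each time.

Let $D\in\mathcal T$, and let $d$ take values in $D/\alpha$. Then $T_jd=(s_j/\alpha)y^j$ for a sequence $y^j$ in $F_j$. By linearity,
$$(\mathcal C(d),d)=\sum_j\frac{s_j}{\alpha}\big(\mathcal C_j(y^j),y^j\big).$$
The coefficients sum to at most one, so this pair belongs to $\mathcal S$. ∎

### I. Proof of Theorem 3

Assumptions 1 and 2 hold, and a stabilizing linear feedback tolerates a sufficiently small ball. Take $\mathcal F$, $\rho$ and $\alpha'$ from the proof of Theorem 1, and choose $\lambda$ with $(1+\rho)/\alpha<\lambda<1/\alpha'$. Put
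$$\hat x_k=Q(x_k),\qquad \hat d_k=\hat x_{k+1}-A\hat x_k-Bu_k.$$
Then $\hat d_k-d_k=O(h)$ uniformly. Suppose $d$ takes values in $D/\alpha$, with $D$ tolerable. The finitely many members of $\mathcal F$ have nonempty interior. Hence, for sufficiently small $h$ independent of $D$, all points $\hat d_k/\lambda$ lie in one member. Feed these points to Algorithm 1.

For each $F\in\mathcal F$, fix a controller that tolerates $F$, and let $\Omega_F$ be the convex hull of its reachable states under disturbances in $F$. We have $F\subseteq\Omega_F$, because $x_1=d_0$. By convexity, every $x\in\Omega_F$ admits an input $u$ with
$$(x,u)\in K,\qquad Ax+Bu+F\subseteq\Omega_F.\tag{11}$$

We maintain $\hat x_k\in\lambda\sum_Ft_F\Omega_F$, where $t$ denotes the weights before processing $\hat d_k$. This holds initially. Write $\hat x_k=\lambda\sum_Ft_Fx_F$, choose $u_F$ by (11), and apply $u_k=\lambda\sum_Ft_Fu_F$. Make these choices fixed functions of $(t,\hat x_k)$, all zero when $\hat x_k=0$.

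After the update $t'\ge t$, we have $\hat d_k=\lambda\sum_Ft'_Fy_F$ with $y_F\in F$. Therefore
$$\hat x_{k+1}=\lambda\sum_F\big[t_F(Ax_F+Bu_F+y_F)+(t'_F-t_F)y_F\big]\in\lambda\sum_Ft'_F\Omega_F.$$
Moreover, $(\hat x_k,u_k)\in\lambda\alpha'K$. Since $\lambda\alpha'<1$ and the origin is interior to $K$, we get $(x_k,u_k)\in K$ for small $h$.

The controller stores the state of Algorithm 1 and the last quantized state. Only finitely many quantized states occur, so each state of the algorithm can receive only finitely many values $\hat d_k$. The state of the algorithm changes at most $J$ times. Hence finitely many memory states occur on the runs considered. All other observations lead to a sink with input zero. ∎

### J. Proof of Theorem 4

Let $D_a$ be the image under $\Pi$ of the unit $\ell_1$-ball of block $a$. It is tolerable by a controller that uses only that block. Conversely, every safe trajectory satisfies
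$$\Pi u_k=d_{k-1}\quad(k\ge1),\qquad \sum_a\max_{k\in[m]}\|u_{k,a}\|_1\le1.\tag{12}$$

*(i)* Let $m=\lfloor\sqrt q\rfloor$, and index $m^2$ disturbance coordinates by $[m]\times[m]$. The blocks are indexed by $a\in[m]^m$. Let $\Pi$ send the $j$th basis vector of block $a$ to $e_{(j,a_j)}$.

Suppose a controller tolerates $rD_a$ for all $a$. We use an adversary of the kind familiar from online set cover. Put $t_a(0)=0$ and $t_a(k)=\max_{1\le i\le k}\|u_{i,a}\|_1$. For $k=1,\dots,m$, choose $s_k\in[m]$ minimizing $\sum_{a:\,a_k=s_k}t_a(k-1)$, and apply $d_{k-1}=re_{(k,s_k)}$.

Every prefix, extended by zeros, lies in some $rD_a$. Thus $\sum_at_a(k)\le1$ by (12), and the minimized sum is at most $1/m$. The equality $\Pi u_k=d_{k-1}$ forces $\sum_{a:\,a_k=s_k}t_a(k)\ge r$. The total weight therefore increases by at least $r-1/m$ at each step. Hence $m(r-1/m)\le1$, or $r\le2/m$.

An $\alpha$-universal controller tolerates all $rD_a$ for every $r<1/\alpha$. Thus $\alpha\ge m/2$.

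*(ii)* Let $q'$ be the largest power of four not exceeding $q$, and let $m=2\sqrt{q'}$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric and orthogonal, has trace zero, and has entries $\pm m^{-1/2}$.

Take the input space $\mathbb R^m\otimes\mathbb R^m$, with block $a$ equal to $e_a\otimes\mathbb R^m$. Define
$$U(x\otimes y)=Hy\otimes x,\qquad \Pi=\tfrac14(I+U+U^2+U^3).$$
The orthogonal operator $U$ has the coin-and-shift form of a quantum walk [20]. We have $U^2=H\otimes H$, $U^4=I$ and $\operatorname{tr}U=\operatorname{tr}H=0$. Thus $U$, $U^2$ and $U^3$ have trace zero, and $\Pi$ is an orthogonal projection of rank $m^2/4=q'$ with $\Pi U=\Pi$. Identify its range with a subspace of $\mathbb R^q$. Put $g_{ab}=\Pi(e_a\otimes e_b)\in D_a$.

*Linear controllers that know $a$.* If $y\ne0$ and $y_a=0$, then
$$4\|\Pi(e_a\otimes y)\|^2=\|y\|^2+H_{aa}\,y^\top Hy>0.$$
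Hence the kernel of $\Pi$ on block $a$ has dimension at most one. If it is spanned by $e_a\otimes z$, with $\|z\|_1=1$, the map
$$\Pi(e_a\otimes y)\longmapsto e_a\otimes\big(y-(\operatorname{sign}(z)^\top y)z\big)$$
is a well-defined linear right inverse on $\operatorname{span}D_a$. Its value has $\ell_1$-norm at most $2\|y\|_1$. If the kernel is trivial, use the inverse. Extend this map linearly to $\mathbb R^q$ and apply it to $d_{k-1}$. This shows that $\gamma^*_{\rm lin}(D_a)\ge1/2$.

*A trace inequality.* Let $T$ be any linear right inverse of $\Pi$ on its range. Since $U(e_b\otimes e_i)=\sum_aH_{ai}\,e_a\otimes e_b$,
$$q'=\operatorname{tr}(T\Pi U)=\sum_{a,b,i}H_{ai}\langle e_b\otimes e_i,Tg_{ab}\rangle\le\frac1{\sqrt m}\sum_{a,b}\|(Tg_{ab})_b\|_1.$$
Therefore some $a$ satisfies
$$\sum_b\|(Tg_{ab})_b\|_1\ge q'/\sqrt m=(q')^{3/4}/\sqrt2.\tag{13}$$

*Linear controllers that do not know $a$.* Suppose $u_k=\sum_{j<k}T_{k,j}d_j$ tolerates $rD_a$ for every $a$, with $r>0$. The sets $D_a$ span the range of $\Pi$. Applying (12) to single impulses shows that each $T_{k,k-1}$ is a right inverse of $\Pi$ on this range. So is $T=m^{-1}\sum_{k=1}^mT_{k,k-1}$. Choose $a$ satisfying (13) for this $T$.

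Let $b(\cdot)$ be a uniformly random permutation of $[m]$. Apply $d_{k-1}=\pm r g_{a,b(k)}$ for $k\in[m]$, with independent uniform signs, and zero afterwards. By (12), $\sum_k\|u_{k,b(k)}\|_1\le1$. Take expectations. In the $k$th term, first average over the signs of $d_0,\dots,d_{k-2}$ and use Jensen's inequality. This gives
$$1\ge\frac rm\sum_{k,b}\|(T_{k,k-1}g_{ab})_b\|_1\ge r\sum_b\|(Tg_{ab})_b\|_1\ge r(q')^{3/4}/\sqrt2.$$
For a controller that is $\alpha$-universal among linear controllers, this holds for every $r<1/(2\alpha)$. Thus $\alpha\ge(q')^{3/4}/\sqrt8\ge q^{3/4}/8$. ∎

### K. Proof of Proposition 3

Let $\mathcal C_0$ tolerate $D_0$, and let $\mathcal C_1$ be the controller of Theorem 1. Put $d'_k=d_k$ if $d_k\in(1-\eta)D_0$, and $d'_k=0$ otherwise. Let $d''=d-d'$, and define
$$\mathcal C(d)=(1-\eta)\,\mathcal C_0\Big(\frac{d'}{1-\eta}\Big)+\eta\,\mathcal C_1\Big(\frac{d''}{\eta}\Big).$$
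The argument of $\mathcal C_0$ always takes values in $D_0$. If $d$ takes values in $(1-\eta)D_0$, the argument of $\mathcal C_1$ is zero. If $d$ takes values in $\eta D/\alpha$, with $D$ tolerable, that argument takes values in $D/\alpha$. In both cases, $(\mathcal C(d),d)$ is a convex combination of two elements of $\mathcal S$. ∎
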